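# The Cost of Additive Contraction: A Dichotomy for the Linear Calculus of JAX Autodiff

Claude

*Autonomous unpublished manuscript*

## Abstract

Giusti and Pagani's calculus λLL comes with a bound on the flops of its *safe* terms, in which the two components of an additive pair share only variables of ground type. We ask at which other types sharing can be allowed, if programs may be evaluated by any method.

We answer this for the linear fragment of λLL, whose types are built from R, ⊸, ⊗ and &, and whose only exponentials are scalar parameters. For every set S of types, the polynomial-size programs that share only at ground types and at types in S compute exactly Valiant's class VP or exactly VNP. A polarity test on S says which. There are two tractable classes of types, each with a polynomial-time compiler to arithmetic circuits. Every set contained in neither class expresses the permanent. In particular, transpositions can be nested to any depth at polynomial cost in this fragment, whereas nesting 2×2 Jacobians is #P-hard.

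## 1 Introduction

Take a program Φ that is linear in each of y₁,…,yₙ : R², and let e₁, e₂ be the basis vectors. Define

  Q₀ = Φ,  Qᵢ = let k = λyᵢ.Qᵢ₋₁ in k e₁ + k e₂.

The term Qₙ is well typed in the calculus λLL, which Giusti and Pagani [GP26] use to model the automatic differentiation of JAX [RPF+23]. The two occurrences of k are an *additive contraction*: they lie in different branches of a sum, so the term is still linear in k. Call-by-value reduction runs Φ on 2ⁿ different inputs, so caching does not help. Yet one run suffices, since Qₙ equals Φ(e₁+e₂,…,e₁+e₂).

Now let Φ be linear also in z₁,…,zₙ : R², and define

  Q′₀ = Φ,  Q′ᵢ = let f = λyᵢ.λzᵢ.Q′ᵢ₋₁ in f e₁ e₁ + f e₂ e₂.

For a suitable Φ of size O(n³), the term Q′ₙ, with n² levels in place of n, computes the n×n permanent. No general shortcut is to be expected.

The cost model of [GP26] excludes both programs. It applies to *safe* terms, whose additive branches share only variables without arrows in their type. This raises a question: *at which types is additive contraction expensive in itself, and at which is it only expensive to reduce?*

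We answer it for the linear fragment of λLL defined in Section 2. Call an occurrence of a subtype *negative* if it lies to the left of an odd number of arrows, and *positive* otherwise.

- A type is **forward** if it has no negative occurrence of &.
- A type is **separable** if it has no *entangled* occurrence. This means a positive B ⊸ C, or a negative B ⊗ C, in which both B and C contain &.

| Type | Forward | Separable |
|---|---|---|
| R ⊸ R² | yes | yes |
| R² ⊸ R | no | yes |
| (R² ⊸ R²) ⊸ R | no | yes |
| (R² ⊸ R) ⊸ R² | yes | no |
| R² ⊸ R² | no | no |

Suppose that sharing is allowed at ground types and at the types in a set S. If the types of S are all forward, or all separable, then programs compile to arithmetic circuits in polynomial time, and they capture VP. In every other case they capture VNP, and evaluating them is #P-hard (Theorem 9). For example, the second and fourth types of the table are each tractable, but together they are not.

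**Benefits of this work.** The theorem says exactly how far the safety condition can be relaxed in this fragment, assuming VP ≠ VNP. For compilers that introduce no negative constants, no assumption is needed (Corollary 10).

It also shows that transposition can be a first-class operator of the fragment (Corollary 11). A cheap gradient principle such as [BS83] does not give this directly, because its constant factors multiply along nested calls. The transformation 𝒯 of [GP26] loses no factor, but it acts on a first-order fragment whose coefficients are exponential variables. In Qₙ, the coefficients of each inner map depend on the linear variables of the outer ones.

**Contents of the paper.** Section 2 recalls the calculus. Section 3 reduces sharing at a type to converting its elements into ground data. Sections 4 and 5 carry this out for forward and separable types. Section 6 treats the hard case, and Section 7 assembles the dichotomy. Section 8 compares it with the back-propagator approach. The longer proofs are in the appendices.

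**Related work.** The closest result is the workload bound for safe terms in [GP26]. That paper also refers to a quantitative type system, in Giusti's thesis, that accounts for unrestricted additive duplication. These are bounds on the cost of reduction, whereas our question concerns the polynomials computed.

Additive contraction is a known source of exponential normalisation. Girard avoids it by lazy cut-elimination [Gir96], and Curzi by restricted additive rules [Cur21]. Mairson and Terui use slices to show that comparing normal forms in multiplicative-additive linear logic is coNP-complete [MT03]. Our VNP upper bound is a weighted version of the slice argument. These systems have no numerical sum of branches, and we know of no earlier classification by the types shared.

In algebraic complexity, VP is characterised by multiplicatively disjoint circuits [MP08] and by tensor contraction formulas [CDM12], while general tensor formulas are hard to evaluate [DHM02]. Our encoding of VP follows the same idea as [CDM12]. Our encoding of the permanent is the usual tensor network for perfect matchings.

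The techniques also have precedents. Tabulation resembles normalisation by evaluation [BS91], and the operator of Section 4 is a relative of `catch` [CF92]. The nodes of Section 5 are the two Frobenius structures of [CK10]; see [CdVVV22] for a related graphical calculus. We run our nets in the manner of the geometry of interaction [Gir89] and of message passing [Dar03, EFP23], and prove them correct by biorthogonality [Gir87]. The point to be proved is that a query needs no memory of the additive branches it has crossed.

## 2 Brief summary of λLL

### 2.1 Syntax and semantics

The *linear fragment* of λLL has the following types, patterns and terms:

  A ::= R | A ⊸ B | A ⊗ B | A & B

  p ::= x | (p,q) | ⟨p,q⟩

  M ::= x | X | r | + | ∗ | λp.M | M N | (M,N) | ⟨M,N⟩

Here r is a real numeral, and + and ∗ are the dotted, linear operators of [GP26]. A *parameter* X is a primal variable !X : !R. It may be used freely and is omitted from environments. The word *variable* is reserved for the linear variables x.

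Environments are sets of typed patterns with pairwise distinct variables. The typing rules are as follows.

- Axioms: x:A ⊢ x:A, ⊢ X:R, ⊢ r:R, ⊢ + : R&R ⊸ R, and ⊢ ∗ : R ⊸ R ⊸ R.
- (Z) Δ ⊢ 0:R, for every Δ.
- (⊸i) From Δ,p:A ⊢ M:B infer Δ ⊢ λp.M : A⊸B.
- (⊸e) From Δ ⊢ M:A⊸B and Δ′ ⊢ N:A infer Δ,Δ′ ⊢ MN:B.
- (⊗i) From Δ ⊢ M:A and Δ′ ⊢ N:B infer Δ,Δ′ ⊢ (M,N):A⊗B.
- (&i) From Δ ⊢ M:A and Δ ⊢ N:B infer Δ ⊢ ⟨M,N⟩:A&B.
- (⊗e) From Δ,p:A,q:B ⊢ M:C infer Δ,(p,q):A⊗B ⊢ M:C.
- (&e) From Δ,pᵢ:Aᵢ ⊢ M:C, for one i, infer Δ,⟨p₁,p₂⟩:A₁&A₂ ⊢ M:C.

The last two are the *left rules*. The step (λp.M)V → M{V/p}, for V of the shape of p, preserves typing [GP26]. This remains true when typed constants are added.

We write ¬A for A ⊸ R, Rⁿ for the n-fold &-product of R, and πᵢ for its projections. We write M+N for +⟨M,N⟩, M∗N for ∗MN, and let p = N in M for (λp.M)N. The size |M| counts symbols, including a type annotation on every occurrence of a variable or constant. A term is *closed* if it has no free variable; it may contain parameters. A *program* is a closed term of some type Rᵐ.

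Fix real values for the parameters. Interpret R as ℝ, & as direct sum, ⊗ as tensor product and ⊸ as the space of linear maps. A derivation then denotes a map that is linear in each pattern of its environment. Rule (Z) gives the zero map.

An assignment of vectors to variables gives a vector for each pattern, and such vectors span its space. On them, the map obeys the usual recursive equations on terms. It is therefore independent of the derivation, independent of variables that are not free in the term, and invariant under reduction. As the parameters vary, a program *computes* m polynomials.

Every space ⟦A⟧ has a standard basis, and hence an inner product ⟨a|a′⟩. We identify ⟦A⊸B⟧ with ⟦A⟧⊗⟦B⟧ by

  (a⊗b)(a′) = ⟨a|a′⟩ b.

In particular ⟦¬A⟧ = ⟦A⟧. The phrase *denotes the identity* refers to these identifications.

### 2.2 Sharing

A type is *ground* if it has no arrow. We keep bound variables distinct, and call a variable *shared* if it has at least two non-binding occurrences. By typing, any two such occurrences lie on different sides of an additive pair.

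**Definition 1.** A term is *S-safe* if the type of each shared variable is ground or belongs to S.

For S = ∅ these are the safe terms of [GP26] within our fragment.

### 2.3 Circuits

Circuits have binary gates + and ×, and their inputs are parameters and real constants. The class VP consists of the families of polynomials with polynomial degree and polynomial circuit size. The class VNP consists of their sums over polynomially many Boolean inputs.

We use the following known results; see [Bür00] for an account of the first three.

- **(K1)** VNP is closed under p-projections, and the permanent is complete for VNP under them [Val79a]. Computing the permanent of a 0/1 matrix is #P-hard [Val79b].
- **(K2)** Valiant's criterion: if φ : {0,1}\* → ℕ is in #P/poly, then the family Σ_{d∈{0,1}ⁿ} φ(d) X₁^{d₁}⋯Xₙ^{dₙ} is in VNP.
- **(K3)** A polynomial of degree d with a circuit of size s has a circuit of size poly(s,d), made of binary products and arbitrary linear combinations, with O(log d) products on each path [VSBR83].
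- **(K4)** A circuit with nonnegative constants for the n×n permanent has size 2^{Ω(n)} [JS82].

## 3 Tabulation

Let A° be the ground type obtained from A by replacing each ⊸ with ⊗. Then ⟦A°⟧ = ⟦A⟧. A value of type A° is a *table*, with one number for each occurrence of R in A. The dimension of ⟦A⟧ may be exponentially larger, so most vectors have no table. On the tractable side of the dichotomy, tables nevertheless suffice.

Going from a table to an element is always possible. In the definitions below, f p = M abbreviates f = λp.M. First we define zeros, typable in every environment, and a scaling operator of type R ⊸ A ⊸ A, written s·a:

  0_R = 0,  0_{A⊸B} = λx.0_B,  0_{A⊗B} = (0_A,0_B),  0_{A&B} = ⟨0_A,0_B⟩,

  s·x = s∗x,  s·f = λa.s·(f a),  s·(a,b) = (s·a,b),  s·⟨a,b⟩ = ⟨s·a,s·b⟩.

Then we define ↑_A : A° ⊸ A and ev_A : A° ⊸ A ⊸ R by mutual induction.

| A | ↑_A | ev_A |
|---|---|---|
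| R | ↑s = s | ev s a = s∗a |
| B&C | ↑⟨s,t⟩ = ⟨↑s,↑t⟩ | ev ⟨s,t⟩ ⟨b,c⟩ = ev s b + ev t c |
| B⊗C | ↑(s,t) = (↑s,↑t) | ev (s,t) (b,c) = ev s b ∗ ev t c |
| B⊸C | ↑(s,t) = λb.(ev s b)·↑t | ev (s,t) f = ev t (f(↑s)) |

These terms are closed, safe and computable in polynomial time. By induction on A, the term ↑_A denotes the identity and ev_A denotes the inner product.

Let o_A : A° be the table of the first basis vector:

  o_R = 1,  o_{B&C} = ⟨o_B,0_{C°}⟩,  o_{B⊗C} = o_{B⊸C} = (o_B,o_C).

Put 1_A = ↑o_A and ε_A = ev o_A, so that ε_A 1_A denotes 1.

A *tabulator* for A is a closed safe term ↓_A : A ⊸ A° that denotes the identity. It may use additional constants with given denotations.

**Proposition 2 (Removing sharing).** Suppose that tabulators for the types in S can be computed in polynomial time. Then every S-safe program can be turned, in polynomial time, into a safe program with the same denotation. The new program may use the constants of the tabulators.

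*Proof.* Replace each abstraction λp.M by λp.(λp′.M′)p↓, defined as follows.

- The pattern p′ is a fresh copy of p. The copy x′ of a shared variable x of non-ground type A has type A°.
- The term p↓ is p, read as a term, with ↓_A x in place of each such x.
- In the recursively transformed body M′, each such x becomes ↑_A x′. Every other variable of p becomes its copy.

By induction on p, the term p↓ has the type of p′ in the environment p. The body is typed by replacing each axiom for x with a derivation of x′:A° ⊢ ↑x′:A. Denotations are unchanged because ↓ and ↑ denote identities. Every old variable now occurs once, and every shared copy is ground. ∎

Each of the next two sections introduces one family of constants, builds tabulators from it, and evaluates the resulting safe programs.

## 4 Forward

A safe function of type ¬G ⊸ H calls its argument at most once. To tabulate it, we can record that call and answer 1. For ground types G and H, we therefore add a constant

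  catch : (¬G ⊸ H) ⊸ G⊗H

that denotes the identity. It occurs only in the form catch(λk.M), written catch k.M. For example, catch k.(k⟨X₁,X₂⟩)·⟨X₃,X₄⟩ has the table (⟨X₁,X₂⟩,⟨X₃,X₄⟩).

The forward types P, and the types N with no positive &, are generated by

  P ::= R | P&P′ | P⊗P′ | N⊸P,  N ::= R | N⊗N′ | P⊸N.

We define ↓_P together with terms ⇓_{N,G} : (N⊸G) ⊸ N°⊗G, for ground G. Three clauses are componentwise:

  ↓_R x = x,  ↓⟨a,b⟩ = ⟨↓a,↓b⟩,  ↓(a,b) = (↓a,↓b).  (1)

With assoc (s,(s′,t)) = ((s,s′),t), the other clauses are

  ↓_{N⊸P} F = ⇓_{N,P°}(λn.↓_P(F n)),

  ⇓_{R,G} F = (1, F 1),

  ⇓_{N⊗N′,G} F = assoc(⇓_{N,N′°⊗G}(λn.⇓_{N′,G}(λn′.F(n,n′)))),

  ⇓_{P⊸N,G} F = assoc(catch k.⇓_{N,G}(λn.F(λa.(k(↓_P a))·n))).

**Proposition 3 (Forward tabulators).** For forward P, the term ↓_P is a tabulator, computable in polynomial time.

**Theorem 4 (Evaluation of catch).** A safe program with catch can be compiled in polynomial time into a circuit computing the same polynomials. The constants of the circuit are 0, 1 and numerals of the program.

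Both proofs are in Appendix A.

## 5 Transpose

A covector cannot be tabulated by one forward run. For all types A and B, we add instead a constant

  D : ¬(¬A & ¬B) ⊸ (A⊗R) & (B⊗R)

that denotes the identity. The constant catch is not available in this section.

### 5.1 Tabulators

From D we obtain safe terms of the following types:

  C : ¬(¬A&¬B) ⊸ A&B,   dne : ¬¬A ⊸ A,

  split : ¬(A&B) ⊸ ¬A&¬B,   unfold : ¬(A⊸B) ⊸ A⊗¬B.

They are defined by

  C F = let ⟨(a,r),(b,s)⟩ = D F in ⟨r·a, s·b⟩,

  dne F = π₁(C(λ⟨k,k′⟩.F k)), where k′ : ¬R,

  split F = C(λ⟨K,K′⟩.F⟨dne K, dne K′⟩),

  unfold F = dne(λK.F(λa.dne(λk.K(a,k)))).

Let U range over types without &; their spaces have dimension 1. The separable types P, and the types N such that ¬N is separable, are generated by

  P ::= R | P&P′ | P⊗P′ | U⊸P | N⊸U,

  N ::= R | N&N′ | P⊸N | U⊗N | N⊗U.

We define ↓_P and ⇓_N : ¬N ⊸ N° by (1) and the following clauses:

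  ↓_{U⊸P} F = (o_U, ↓_P(F 1_U)),

  ↓_{N⊸U} F = (⇓_N(λn.ε_U(F n)), o_U),

  ⇓_R F = F 1,

  ⇓_{N&N′} F = let ⟨F₁,F₂⟩ = split F in ⟨⇓_N F₁, ⇓_{N′} F₂⟩,

  ⇓_{P⊸N} F = let (a,k) = unfold F in (↓_P a, ⇓_N k),

  ⇓_{U⊗N} F = (o_U, ⇓_N(λn.F(1_U,n))).

The clause for N⊗U is symmetric. When two clauses apply, take the first.

**Proposition 5 (Separable tabulators).** For separable P, the term ↓_P is a tabulator, computable in polynomial time.

### 5.2 Nets

We evaluate all the occurrences of D at once, by translating the program into a network whose wires have no direction.

A *net* consists of nodes whose ports are joined by wires. Some wire ends may be free. There are five kinds of node:

- a *constant*, with one port, labelled by a real number or a parameter;
- a *product*, with three ports;
- a *junction*, with one principal port and two auxiliary ports;
- an *error*, with one port;
- a *root*, with one port.

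A query travels along a wire and is answered by the node it enters.

- A constant answers its label.
- A product sends queries out of its other two ports and multiplies the answers.
- A junction entered at its principal port sends queries out of both auxiliary ports and adds the answers.
- A junction entered at an auxiliary port passes the query out of its principal port.
- An error or a root gives no answer.

The *value* of a net with no free end and exactly one root is the answer to the query sent out of the root. It is defined when the recursion terminates without entering an error or the root.

Call the occurrences of R in a type its *leaves*. The net 𝒩(M) of a term M has one free end for each leaf of its type, and one for each leaf of the type of each free variable. It is defined as follows.

- A variable is a bundle of wires. A numeral or parameter is a constant.
- The term ∗ is a product. The term + is a junction whose principal port is the result.
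- 𝒩((M,N)) puts the two nets side by side.
- 𝒩(MN) joins the argument leaves of 𝒩(M) to the result leaves of 𝒩(N).
- 𝒩(λp.M) is 𝒩(M), together with a constant 0 on each leaf of each variable of p that is not free in M.
- 𝒩(⟨M,N⟩) puts the two nets side by side. For each leaf of a variable free in both, it joins the two ends to the auxiliary ports of a new junction. The principal port becomes the free end.
- 𝒩(D) wires the leaves of ¬A to the corresponding leaves of A⊗R, and likewise for B. It puts a constant 1 on the remaining leaf.

Addition and sharing are thus the same node. The direction of the query decides which of the two it performs.

**Theorem 6 (Soundness and size of nets).** Let M : Rᵐ be a safe program with D. Attach a root to the i-th free end of 𝒩(M), and errors to the others. The value of the resulting net is defined, and it is the i-th polynomial of M.

Consequently, M can be compiled in polynomial time into a circuit of size O(|M|), whose constants are 0, 1 and numerals of M.

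The proofs for this section are in Appendix B.

## 6 Trace

Write tr for the operator of type (R² ⊸ R² ⊸ R) ⊸ R given by

  tr F = F e₁ e₁ + F e₂ e₂.

This is the operator iterated in the second example of the introduction.

**Proposition 7 (Defining the trace).** Suppose that S contains a type that is not forward and a type that is not separable, possibly the same one. Then tr is denoted by a closed S-safe term with numerals 0 and 1.

The first type provides the gradient of a covector on R². With this gradient, an arbitrary bilinear form can be stored at an entangled occurrence of the second type and then read twice. The details are in Appendix C.

**Theorem 8 (Permanent).** Under the same hypothesis, the n×n permanent is computed by an S-safe program of size O(n³), with numerals 0 and 1. The program is constructible in polynomial time.

*Proof.* Take variables y_{ij}, z_{ij} : R² and put

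  Row_i = Σ_j X_{ij} ∗ π₂y_{ij} ∗ ∏_{l≠j} π₁y_{il},

  Col_j = Σ_i π₂z_{ij} ∗ ∏_{l≠i} π₁z_{lj}.

Each summand uses every variable of its row or column exactly once. So Φ = ∏_i Row_i ∗ ∏_j Col_j is well typed and safe.

Enclose Φ in tr(λy_{ij}.λz_{ij}. –), once for each pair (i,j). The result sums Φ over all assignments y_{ij} = z_{ij} ∈ {e₁,e₂}. An assignment contributes only if the positions of e₂ form a permutation matrix. It then contributes the corresponding monomial. ∎

## 7 Dichotomy

Call S *tame* if all its types are forward, or all its types are separable. The *evaluation problem* for S asks for the value of an S-safe program of type R with binary integer numerals and no parameters.

**Theorem 9 (Dichotomy).** Let S be a set of types of the linear fragment. Let 𝒞(S) be the class of families computed by S-safe programs of type R and polynomial size.

1. If S is tame, then S-safe programs compile to circuits in polynomial time, 𝒞(S) = VP, and the evaluation problem is solvable in polynomial time.
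2. Otherwise, 𝒞(S) = VNP and the evaluation problem is #P-hard.

The compiler comes from Propositions 2, 3 and 5 and Theorems 4 and 6. The remaining steps are in Appendix D.

**Corollary 10 (Monotone dichotomy).** All S-safe programs with nonnegative numerals have polynomial-size circuits with nonnegative constants if and only if S is tame.

*Proof.* Our compilers introduce only the constants 0 and 1. For the converse, apply (K4) to Theorem 8. ∎

For the next statement, define the transposition T : (Rⁿ⊸Rᵐ) ⊸ Rᵐ ⊸ Rⁿ and the 2×2 Jacobian J : (R²⊸R²) ⊸ R²&R² by

  T f h = let k = λu.ev h (f u) in ⟨k e₁,…,k eₙ⟩,

  J f = ⟨f e₁, f e₂⟩.

The term T is essentially the transposition by dual bases that [GP26] sets aside as inefficient.

**Corollary 11 (Nesting).** Programs of the linear fragment that are safe except for occurrences of T, in any dimensions and nested in any way, compile to circuits in polynomial time. With J in place of T, their evaluation is #P-hard.

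*Proof.* The only non-ground variable shared in T has the separable type ¬Rⁿ. With J, define

  grad F = let ⟨⟨a,b⟩,⟨c,d⟩⟩ = J(λu.⟨F u,0⟩) in ⟨a,c⟩,

  tr F = let ⟨⟨a,b⟩,⟨c,d⟩⟩ = J(λy.grad(F y)) in a+d.

Then use the construction of Theorem 8. ∎

**Remark (Units).** The calculus λLL also has the units **1** and ⊤, and the affine modality **1**&A. They may be allowed everywhere except in the types of S, provided the compiler is given a typing derivation.

To see this, translate both units to R, the term () to 1, and the term ⟨⟩ to 0. Translate each pattern () to a fresh variable z : R, and its elimination rule to scaling by z. This takes polynomial time and creates only ground sharing. It preserves the interpretation in which both units are ℝ. No reduction rule inspects a term of type ⊤, so this interpretation is invariant under reduction and gives each program its usual value.

## 8 Comparison with back-propagators

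Brunel, Mazza and Pagani [BMP20] make reverse differentiation efficient through *linear factoring*. This is the rule f a + f b → f(a+b), for back-propagators f : R ⊸ Rᵈ. Their result concerns the whole simply typed λ-calculus and is not subsumed by ours.

Within the linear fragment, the type of back-propagators lies in both tractable classes. Theorem 9 shows that sharing can still be removed where factoring does not apply, as in ⟨k a, k b⟩ for a covector k. It also sets a limit. Unless VP = VNP, no sound rewriting system can bring all programs that share at R² ⊸ R² down to circuits of polynomial size.

## 9 Conclusion

In the linear fragment of λLL, the cost of additive contraction is determined by polarity. Forward types are tabulated by recording calls, and separable types by querying an undirected net. The two methods cannot be combined unless VP = VNP, and any set of types that neither method covers expresses the permanent.

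We have not classified shared non-ground types that contain units, nor programs with general exponentials. The unit **1** needs a different analysis, because our hardness proof uses zero and basis terms at every type.

## References

- [BMP20] A. Brunel, D. Mazza, M. Pagani. Backpropagation in the simply typed lambda-calculus with linear negation. POPL 2020.
- [BS83] W. Baur, V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
- [BS91] U. Berger, H. Schwichtenberg. An inverse of the evaluation functional for typed λ-calculus. LICS 1991.
- [Bür00] P. Bürgisser. *Completeness and Reduction in Algebraic Complexity Theory*. Springer, 2000.
- [CDM12] F. Capelli, A. Durand, S. Mengel. The arithmetic complexity of tensor contractions. arXiv:1209.4865.
- [CdVVV22] K. Chardonnet, M. de Visme, B. Valiron, R. Vilmart. The many-worlds calculus. arXiv:2206.10234.
- [CF92] R. Cartwright, M. Felleisen. Observable sequentiality and full abstraction. POPL 1992.
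- [CK10] B. Coecke, A. Kissinger. The compositional structure of multipartite quantum entanglement. ICALP 2010.
- [Cur21] G. Curzi. Linear additives. arXiv:2104.13739.
- [Dar03] A. Darwiche. A differential approach to inference in Bayesian networks. *J. ACM* 50, 2003.
- [DHM02] C. Damm, M. Holzer, P. McKenzie. The complexity of tensor calculus. *Comput. Complexity* 11, 2002.
- [EFP23] T. Ehrhard, C. Faggian, M. Pagani. The sum-product algorithm for quantitative multiplicative linear logic. FSCD 2023.
- [Gir87] J.-Y. Girard. Linear logic. *Theoret. Comput. Sci.* 50, 1987.
- [Gir89] J.-Y. Girard. Geometry of interaction I: interpretation of System F. *Logic Colloquium '88*, 1989.
- [Gir96] J.-Y. Girard. Proof-nets: the parallel syntax for proof-theory. In *Logic and Algebra*, 1996.
- [GP26] G. Giusti, M. Pagani. JAX Autodiff from a linear logic perspective. POPL 2026. Extended version on arXiv, October 2025.
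- [JS82] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.
- [MP08] G. Malod, N. Portier. Characterizing Valiant's algebraic complexity classes. *J. Complexity* 24, 2008.
- [MT03] H. Mairson, K. Terui. On the computational complexity of cut-elimination in linear logic. ICTCS 2003.
- [RPF+23] A. Radul, A. Paszke, R. Frostig, M. Johnson, D. Maclaurin. You only linearize once: tangents transpose to gradients. POPL 2023.
- [Val79a] L. Valiant. Completeness classes in algebra. STOC 1979.
- [Val79b] L. Valiant. The complexity of computing the permanent. *Theoret. Comput. Sci.* 8, 1979.
- [VSBR83] L. Valiant, S. Skyum, S. Berkowitz, C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.* 12, 1983.

# Appendices

## A Forward

### A.1 Proof of Proposition 3

Each clause uses its variables once and makes one recursive call for each immediate subtype. The size of the index G stays linear in the size of P. This gives safety and polynomial time.

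We check denotations by induction. By linearity, it suffices to consider pure tensors F. Only the last clause does more than currying and reassociation.

Let F = (a₀⊗b)⊗g, so that F(f) = ⟨b|f a₀⟩g. For f = λa.(k(↓a))·n, this equals k(a₀)⟨b|n⟩g. Applying ⇓_{N,G} gives k(a₀) b⊗g. Then catch gives a₀⊗(b⊗g), as required. ∎

### A.2 Proof of Theorem 4

Let c range over numerals and parameters, and k over variables bound by catch. Define values and evaluation contexts by

  V ::= c | k | + | ∗ | ∗V | λp.M | (V,V′) | ⟨V,V′⟩,

  E ::= [ ] | E M | V E | (E,M) | (V,E) | ⟨E,M⟩ | ⟨V,E⟩ | catch k.E.

Since every k has an arrow type, a ground value is a tuple of numerals and parameters. Call it *null* if it is the numeral 0, an additive pair of two null values, or a multiplicative pair with a null component. A null value denotes zero.

*A non-null ground value is typable only in the empty environment.* This follows by induction on the derivation. Rule (Z) does not apply. Rule (&i) has a non-null premise, and (⊗i) has two. A left rule would need a premise with a nonempty environment, contrary to the induction hypothesis.

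The compiler applies the following rules in evaluation contexts.

1. (λp.M)V → M{V/p}.
2. c+c′ → 0 if both are the numeral 0. Otherwise the result is a fresh parameter, naming a new sum gate with inputs c and c′.
3. c∗c′ → 0 if one is the numeral 0. Otherwise the result is a fresh parameter, naming a new product gate with inputs c and c′.
4. catch k.V → 0_{G⊗H}.
5. catch k.E[k V] → 0_{G⊗H}, if V is null.
6. catch k.E[k V] → (V,E[1]), if V is not null.

A program that is not a value has, in evaluation position, either a redex of rules 1–4 or a term kV. In the latter case k is bound by an enclosing catch, so rule 5 or 6 applies.

**Safety is preserved.** Rule 1 copies only ground values, and these contain no variable. The other rules copy nothing.

**Types and denotations are preserved.** Give each fresh parameter the value of its gate. Let the redex be typed in an environment Δ.

For rule 1, this is subject reduction and the invariance of denotations. For rules 2 and 3, the result 0 is typable in every Δ. If the result is a parameter, then Δ is empty by the observation on non-null values.

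For rules 4 and 5, the body of the catch denotes a linear function of k that does not depend on k. Indeed, k either does not occur or has a single occurrence, applied to a zero vector. So the body denotes zero, and 0_{G⊗H} is typable in Δ.

For rule 6, take a derivation of Δ,k:¬G ⊢ E[kV]:H. By safety, k occurs only once. The subderivation for kV has the environment k alone. This is because V has the empty environment, and no left rule acts on k, which is a pattern by itself in the conclusion.

Replace this subderivation by z:R ⊢ z:R, and replace k by z in all environments. We obtain Δ,z:R ⊢ E[z]:H. Hence Δ ⊢ (V,E[1]):G⊗H.

Moreover, E[z] is linear in z, so the body of the catch denotes k(⟦V⟧)⟦E[1]⟧. As an element of ⟦¬G⊸H⟧, this function of k is ⟦V⟧⊗⟦E[1]⟧.

**The running time is polynomial.** Every step lowers the total number of occurrences of λ, + and ∗, counting the λ inside each catch. Ground values contain none of these. So there are at most |M| steps.

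The number of variable occurrences never grows. Each copied or created ground value has size O(|M|), since its type is annotated in M. All intermediate terms therefore have polynomial size. The final value names the outputs of the circuit. ∎

## B Transpose

### B.1 Proof of Proposition 5

The terms C and dne denote identities, directly from the denotation of D.

For split, let F = (a,b). The argument of C sends ⟨K,K′⟩ to ⟨a|K⟩+⟨b|K′⟩. So it is also (a,b).

For unfold, let F = a₀⊗b, so that F(f) = ⟨b|f a₀⟩. The function f = λa.dne(λk.K(a,k)) satisfies ⟨b|f a₀⟩ = K(a₀⊗b). So the argument of the outer dne is a₀⊗b. The general case follows by linearity.

For a type U without &, the terms o_U, 1_U and ε_U all denote the unique standard basis vector of ⟦U⟧. It follows by induction that every ↓_P and ⇓_N denotes the identity. Safety and polynomial time follow as in A.1. ∎

### B.2 Orthogonality

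Fix values for the parameters. A *candidate* of type A is a pair (n,a). Here a ∈ ⟦A⟧, and n is a net with at most one root, whose free ends are the leaves of A. The candidate is *rooted* or *rootless* accordingly. Write n⋈t for the net obtained by joining corresponding free ends, discarding loops that contain no node.

Two candidates (n,a) and (t,α), exactly one of which is rooted, are *orthogonal* if the value of n⋈t is defined and equals ⟨a|α⟩. Two rooted candidates, or two rootless ones, are orthogonal by convention. The relation is symmetric. Write 𝒳^⊥ for the orthogonal of a set 𝒳, and call 𝒳 *closed* if 𝒳 = 𝒳^⊥⊥.

Write nm for two nets side by side. Let err be the net with an error on each end, and z the net with a constant 0 on each end. Define the following sets.

- 𝒦 consists of (root,1) and of (constant r, r), for all real r.
- 𝒳⊗𝒴 consists of the candidates (nm, a⊗b), where (n,a) ∈ 𝒳 and (m,b) ∈ 𝒴 are not both rooted.
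- 𝒳&𝒴 consists of the candidates
  - (nm,(a,b)), for rootless (n,a) ∈ 𝒳 and rootless (m,b) ∈ 𝒴;
  - (n err,(a,0)), for rooted (n,a) ∈ 𝒳;
  - (err m,(0,b)), for rooted (m,b) ∈ 𝒴.

Interpret types by the closed sets

  ‖R‖ = 𝒦^⊥⊥,   ‖A⊗B‖ = (‖A‖⊗‖B‖)^⊥⊥,

  ‖A&B‖ = (‖A‖&‖B‖)^⊥⊥,   ‖A⊸B‖ = (‖A‖⊗‖B‖^⊥)^⊥.

**Lemma 12.**

(a) The sets (𝒳⊗𝒴)^⊥ and (𝒳&𝒴)^⊥ do not change when 𝒳 and 𝒴 are replaced by 𝒳^⊥⊥ and 𝒴^⊥⊥.

(b) ‖R‖^⊥ = ‖R‖.

(c) For closed 𝒳 and 𝒴, we have (𝒳&𝒴)^⊥ = (𝒳^⊥&𝒴^⊥)^⊥⊥.

(d) The candidate (z,0) belongs to both ‖A‖ and ‖A‖^⊥.

*Proof.* (a) By symmetry, it suffices to replace 𝒳. Take an element of (𝒳⊗𝒴)^⊥ and an element of 𝒴, not both rooted. Join their nets and contract their vectors. The result lies in 𝒳^⊥, so it is orthogonal to 𝒳^⊥⊥. This proves the claim for ⊗.

Now let (t,(α,β)) ∈ (𝒳&𝒴)^⊥. If t is rootless, join errors to its 𝒴-ends. With the vector α, this gives an element of 𝒳^⊥, and we conclude in the same way.

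If t is rooted, join it to a rootless (m,b) ∈ 𝒴. Against a rootless (n,a) ∈ 𝒳, the result has value ⟨a|α⟩+⟨b|β⟩. Insert a junction on the wire of the root, with its principal port towards the root and the constant −⟨b|β⟩ on its other auxiliary port. This subtracts ⟨b|β⟩ from every value and does not affect whether the value is defined. The new net, with the vector α, lies in 𝒳^⊥, so it is orthogonal to 𝒳^⊥⊥. Removing the junction gives the claim.

(b) We have 𝒦 ⊆ 𝒦^⊥, so 𝒦^⊥⊥ ⊆ 𝒦^⊥. A rootless (n,a) ∈ 𝒦^⊥ answers a, without sending any query out of its free end. It can therefore replace the constant a in any net. So it is orthogonal to every rooted element of 𝒦^⊥. Hence 𝒦^⊥ ⊆ 𝒦^⊥⊥.

(c) The sets 𝒳&𝒴 and 𝒳^⊥&𝒴^⊥ are orthogonal, because the query stays in the component that contains the root. This gives ⊇.

For the converse, we must show that (𝒳&𝒴)^⊥ is orthogonal to (𝒳^⊥&𝒴^⊥)^⊥. Take (t,(α,β)) in the first set and (n,(a,b)) in the second, exactly one of them rooted. Since 𝒳 and 𝒴 are closed, the situation is symmetric. We may assume that n is rootless.

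Let n₁ be n with errors joined to its 𝒴-ends. Let n₂ be another copy of n, with errors joined to its 𝒳-ends. By the definition of 𝒳^⊥&𝒴^⊥, we have (n₁,a) ∈ 𝒳^⊥⊥ = 𝒳, and likewise (n₂,b) ∈ 𝒴.

So t⋈(n₁n₂) has value ⟨a|α⟩+⟨b|β⟩. Its evaluation never reaches the added errors. Identifying the two copies of n therefore maps this evaluation, call by call, onto the evaluation of t⋈n.

(d) For R, use (z,0) ∈ 𝒦 and (b). Suppose that (z,0) lies in 𝒳, 𝒴 and their orthogonals. Then it lies in 𝒳⊗𝒴 and in 𝒳&𝒴. It is also orthogonal to their rooted elements: the query stays in the component containing the root, where it returns 0. The claim follows by induction on A. ∎

### B.3 Adequacy

For Δ ⊢ M:B, let 𝒩_Δ(M) be 𝒩(M) together with a copy of z for each variable of Δ that is not free in M.

**Lemma 13.** Let Δ = p₁:A₁,…,p_k:A_k, and let Δ ⊢ M:B be a safe term with D. Take (nᵢ,aᵢ) ∈ ‖Aᵢ‖ and (t,β) ∈ ‖B‖^⊥, with exactly one of these candidates rooted. Joining all their nets to 𝒩_Δ(M) gives a net of value ⟨⟦M⟧(a₁,…,a_k)|β⟩.

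*Proof.* With all candidates but one fixed, the statement is an orthogonality condition on the remaining candidate, since ⟦M⟧ is multilinear. So we may restrict the candidates, one at a time, to any subsets with the required biorthogonals. We call such subsets *generators*.

We use induction on the derivation.

*Variables, numerals and parameters.* The claim is the definition of orthogonality, or of ‖R‖.

*Rule (Z).* Every candidate is joined to a copy of z. The value is 0 by Lemma 12(d).

*The constants + and ∗.* By Lemma 12(a,b), it suffices to test + against (𝒦&𝒦)⊗𝒦, and ∗ against 𝒦⊗(𝒦⊗𝒦).

- A product with a root on any port and constants r, s on the other two has value rs.
- A junction with a root on its principal port and constants r, s on the other two has value r+s.
- A junction with a root and an error on its auxiliary ports, and a constant r on its principal port, has value r.

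These are the required values.

*The constant D.* Lemma 12(b) gives ‖¬A‖ = ‖A⊗R‖^⊥. By (c),

  ‖¬A&¬B‖ = ‖(A⊗R)&(B⊗R)‖^⊥.

So a test (t,β) for the result of D is an element of ‖¬A&¬B‖. Together with (constant 1, 1) ∈ ‖R‖^⊥, it is orthogonal to every element of ‖¬(¬A&¬B)‖. The net 𝒩(D) makes exactly this connection.

*Rules (⊸i) and (⊗e).* The net does not change. Use the generators ‖A‖⊗‖B‖^⊥ and ‖A‖⊗‖B‖, respectively.

*Rules (⊸e) and (⊗i).* Join the net of each premise to the candidates for its own environment. By the induction hypothesis, the result, paired with its denotation, belongs to the interpretation of the premise's type. Conclude by the definition of ‖A⊸B‖ or ‖A⊗B‖.

*Rule (&e).* Say the first component is kept. The new net is the old one with z on the second component. For a generator nm or n err, that component is disconnected from the root, and the induction hypothesis applies. For a generator err m, the value is 0 by Lemma 12(d). The denotation is 0 as well, since the first component of the vector is 0.

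*Rule (&i).* This is the only case that uses safety. Let M = ⟨M₁,M₂⟩.

We first choose generators for Δ. For a variable of non-ground type A, take ‖A‖. For a ground variable, build a set from 𝒦 by applying ⊗ and & according to its type. For a pattern, combine the sets of its variables in the same way. These are generators by Lemma 12(a).

The chosen nets now consist of one net γ_x for each variable x, side by side. If x is ground, each end of γ_x leads directly to a constant, an error or the root. If γ_x is rooted, it is the net of a candidate in the interpretation of the type of x.

For the test, Lemma 12(c) provides the generators ‖B₁‖^⊥&‖B₂‖^⊥. Let W be the whole net. When the test has a component (tᵢ,βᵢ) ∈ ‖Bᵢ‖^⊥, let Wᵢ be 𝒩_Δ(Mᵢ) joined to the nets γ_x and to tᵢ. The induction hypothesis gives the value of Wᵢ.

We use the following observation. Consider a leaf of a variable free in both M₁ and M₂. This variable is ground, so unless the leaf carries the root, it carries a constant or an error. A query that leaves 𝒩(Mᵢ) through this leaf reaches that node directly in Wᵢ. In W, it enters a junction at an auxiliary port and is passed to the same node. So the junction has no effect on it.

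There are three cases.

1. *The root is in the test*, say t₁ err. By the observation, the evaluation of W follows that of W₁. Its value is ⟨⟦M₁⟧|β₁⟩, as required.

2. *The root is in γ_y, and y is not free in both branches*, say not in M₂. The test is t₁t₂. Again the evaluation of W follows that of W₁. In W₂, the net γ_y is joined to z, so W₂ has value 0 by Lemma 12(d).

3. *The root is in γ_y, and y is free in both branches.* The test is t₁t₂, and the root is wired directly to the principal port of a junction. This junction sends one query into each 𝒩(Mᵢ). By the observation, these queries follow the evaluations of W₁ and W₂. Neither returns to the junction, since in Wᵢ it would then enter the root.

In cases 2 and 3, the value of W is the sum of the values of W₁ and W₂. This is ⟨⟦M₁⟧|β₁⟩+⟨⟦M₂⟧|β₂⟩, as required. ∎

### B.4 Proof of Theorem 6

Take the net with a root on the i-th end and errors elsewhere, paired with the vector eᵢ. It belongs to ‖Rᵐ‖^⊥ by Lemma 12(b,c). Lemma 13 gives the first claim for all values of the parameters, and hence as an identity of polynomials.

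The recursive calls made by a query depend only on the port it enters. They do not depend on the labels of the constants or on earlier calls. Since each of the m evaluations terminates, the graph of calls between the ports reached is acyclic.

This graph is a circuit with at most one gate per port, and a graph search finds it. Finally, 𝒩(M) has O(|M|) nodes. Each junction created by sharing can be charged to a leaf in the annotation of a variable occurrence, and each inserted zero to a leaf in the annotation of a binder. ∎

## C Trace

For a type O, put O⁺ = O and O⁻ = ¬O. Recall that the two have the same space.

**Lemma 14.** Let O occur in A with polarity σ. There are closed safe terms

  s : O^σ ⊸ A  and  t : O^{−σ} ⊸ A ⊸ R,

with numerals 0 and 1, such that t v (s u) denotes ⟨u|v⟩.

*Proof.* If the occurrence is A itself, take identities. Otherwise, let s′ and t′ be the terms for the immediate subtype A′ that contains it.

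| A | s u | t v |
|---|---|---|
| A′&B | ⟨s′u, 0_B⟩ | λ⟨a,b⟩. t′ v a |
| A′⊗B | (s′u, 1_B) | λ(a,b). t′ v a ∗ ε_B b |
| B⊸A′ | λb.(ε_B b)·s′u | λf. t′ v (f 1_B) |
| A′⊸B | λa.(t′ u a)·1_B | λf. ε_B(f(s′v)) |

The cases B&A′ and B⊗A′ are symmetric. In the last row the polarity changes, so u and v exchange roles. In every row, the equation follows from the induction hypothesis and ε_B 1_B = 1. ∎

**Proof of Proposition 7.** For an occurrence of O in a type A ∈ S, define

  two u ⟨v,v′⟩ = let a = s u in ⟨t v a, t v′ a⟩.

This term is S-safe, since the only new shared variable is a : A. It returns the pair of numbers ⟨u|v⟩ and ⟨u|v′⟩.

For O = O₁&O₂, define ι⁺ : R² ⊸ O and ι⁻ : R² ⊸ ¬O by

  ι⁺⟨a,b⟩ = ⟨a·1_{O₁}, b·1_{O₂}⟩,

  ι⁻⟨a,b⟩ = λ⟨x₁,x₂⟩. a∗ε x₁ + b∗ε x₂.

Both are safe, and they denote the same isometric embedding.

*Step 1: a gradient.* Some type in S has a negative occurrence of a type O₁&O₂. Using the term two for this occurrence, put

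  grad F = two (λ⟨x₁,x₂⟩.F⟨ε x₁, ε x₂⟩) ⟨ι⁺e₁, ι⁺e₂⟩.

This is an S-safe term of type ¬R² ⊸ R². It returns ⟨F e₁, F e₂⟩.

*Step 2: retractions.* Let B be any type containing &, and let σ be the polarity of one such occurrence. With s and t from Lemma 14, put

  in_B w = s(ι^σ w),

  out_B b = grad(λw. t (ι^{−σ} w) b).

These terms are S-safe, and out_B(in_B w) denotes w for every w : R².

*Step 3: the trace.* Some type in S has an entangled occurrence. Let F : R² ⊸ R² ⊸ R.

If the occurrence is a positive B ⊸ C, put

  u = λb. in_C(grad(F(out_B b))),

  v_j = λf. π_j(out_C(f(in_B e_j))).

If it is a negative B ⊗ C, put

  u = λ(b,c). F (out_B b) (out_C c),

  v_j = (in_B e_j, in_C e_j).

In both cases F occurs once, and ⟨u|v_j⟩ = F e_j e_j. Using the term two for this occurrence, the S-safe term λF.+(two u ⟨v₁,v₂⟩) denotes tr. ∎

## D Dichotomy

**Lemma 15.** Let M be any program of type R in the linear fragment.

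1. Its polynomial has degree at most |M|.
2. If M has integer numerals and no parameters, the bit length of its value is polynomial in the length of its encoding.

Moreover, every polynomial-size family of programs of type R computes a family in VNP.

*Proof.* Replace the occurrences of parameters and nonzero numerals in M by distinct parameters X₁,…,X_ℓ. The original polynomial is a projection of the new one.

A *slice* is obtained from the top down. Each pair ⟨M₁,M₂⟩ is replaced either by ⟨M₁′,0⟩ or by ⟨0,M₂′⟩, where Mᵢ′ is a slice of Mᵢ and 0 is the zero term of the appropriate type. There are at most 2^{|M|} slices, each of polynomial size.

We have ⟦⟨M₁,M₂⟩⟧ = ⟦⟨M₁,0⟩⟧+⟦⟨0,M₂⟩⟧, and every other typing rule is multilinear in its premises. By induction, M denotes the sum of its slices. For the same reason, a slice denotes c∏_{i∈I}Xᵢ. Here I indexes the parameters that the slice retains, and c is its value when all of them are 1.

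No variable occurs twice in a slice, so its reduction copies nothing. Hence c is computable in polynomial time. It is the value of a formula with at most |M| gates on inputs 0 and 1, so it is an integer between 0 and 2^{|M|}.

This proves the degree bound. It also bounds the absolute value of an integer program by 4^{|M|} times the product of the absolute values of its nonzero numerals.

Finally, the coefficient of ∏_{i∈I}Xᵢ is the sum of c over the slices with index set I. This is a #P function of (M,I). For a family (Mₙ), pad ℓ to a strictly increasing polynomial in n and use Mₙ as advice. Then (K2) and (K1) give membership in VNP. ∎

**Lemma 16.** Every family in VP is computed by safe programs of polynomial size.

*Proof.* Take a circuit with w nodes as in (K3). Let v_h be the vector with a coordinate 0 equal to 1, and one further coordinate for each node. That coordinate is the value of the node if its product depth is at most h, and is 0 otherwise.

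The coordinates of v₀ are affine in the parameters. So v₀ is computed by a variable-free program M₀ of polynomial size.

Each coordinate g of v_{h+1} is a linear combination of products of two coordinates of v_h, with some real coefficients c^g_{ij}. Put

  B_h = λ⟨u₀,…,u_w⟩.λ⟨u′₀,…,u′_w⟩.⟨ Σ_{i,j} c^g_{ij} ∗ u_i ∗ u′_j ⟩_g.

Each summand selects one component of each pattern, so B_h is well typed. It shares only variables of type R and has size O(w³).

The program M_{h+1} = B_h M_h M_h is safe and computes v_{h+1}. After O(log d) steps, its size is 2^{O(log d)}·poly(w), which is polynomial. Project onto the output node. ∎

**Proof of Theorem 9.** Suppose that S is tame. Proposition 2 applies, with the tabulators of Proposition 3 or Proposition 5. Theorem 4 or Theorem 6 then compiles the result in polynomial time.

Together with the degree bound of Lemma 15, this gives 𝒞(S) ⊆ VP. Lemma 16 gives the converse.

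For the evaluation problem, use Lemma 15 to choose a polynomially bounded K such that the answer has absolute value below 2^{K−1}. Evaluate the circuit modulo 2^K, and take the representative of least absolute value.

Suppose that S is not tame. Then it satisfies the hypothesis of Theorem 8. Replacing parameters by parameters or numerals preserves S-safety. So (K1) gives both VNP ⊆ 𝒞(S) and the #P-hardness of evaluation. Lemma 15 gives 𝒞(S) ⊆ VNP. ∎
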